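# Symbolic Abstractions from the Least Data: The Sample Complexity of Small-Gain Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to construct an approximately bisimilar symbolic abstraction of an unknown network. The subsystems are assumed to have quadratic incremental Lyapunov functions, coupled by arbitrary monotone-norm gains that satisfy a small-gain condition. A sample is a noise-free one-step experiment, started in a neighbourhood of the state set and run under all local inputs. The results concern sufficiently fine precision, and the lower bounds are worst-case over finite input sets.

When the Lyapunov functions, gains and topology are known, the minimax number of samples equals the value of a convex program, up to factors depending only on the local dimension $d$. The lower bound covers adaptive randomized learners. When none of these is known, but a bound on $d$ is, independent uniform samples achieve the same precision with only polylogarithmically more data per subsystem. For rings of $M$ scalar subsystems with small-gain margin $\gamma$, the optimal count at precision $\varepsilon$ has order $M\varepsilon^{-d}$ times $1$, $\gamma^{-(d-1)/2}$ or $\gamma^{-(d-1)}$ for sum, quadratic or max gains, respectively.

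## 1. Introduction

A symbolic abstraction replaces a continuous-state system by a finite one on which controllers can be computed. It is complete when the two systems are approximately bisimilar, so that both positive and negative synthesis results transfer, up to the precision [4]. For networks with known models, small-gain reasoning builds abstractions one subsystem at a time [3].

Lavaei [1] brought this strategy to unknown networks. Each subsystem is sampled at random, a scenario program produces a local certificate, and a max-type small-gain condition joins the certificates. The purpose is to reduce the amount of data. This raises the question of how much data a given network really requires.

The usual answer is a covering argument: make the one-step error uniformly small, then propagate it through the gain inequalities. If the small-gain margin is $\gamma$, precision $\varepsilon$ calls for one-step error $\gamma\varepsilon$. For $M$ subsystems that each read $d$ coordinates, this takes order $M(\gamma\varepsilon)^{-d}$ samples. We show that this is the wrong order, and we find the right one for every topology and every system of monotone-norm gains.

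We assume that a quadratic small-gain certificate exists. Samples are exact, may be taken in a neighbourhood of the state set and, as in [1], are evaluated under all inputs. Each gain is extended to a norm with one extra argument, the sampling resolution. For local budgets $Q=(Q_1,\dots,Q_M)$, the extended gains have a unique fixed point $s^Q$. At sufficiently fine precision, and with lower bounds taken over all finite input sets, we prove the following.

1. **Optimal precision.** If the certificate is known, the best precision at subsystem $i$ lies between $s_i^Q/256$ and $3d^{7/2}s_i^Q$ (Theorems 4.2 and 5.2). The upper bound is deterministic and compositional.
2. **Optimal sample complexity.** The least total number of samples is the value of a convex program, up to factors depending only on $d$. This holds even if samples are allocated adaptively (Theorem 5.3).
3. **The certificate need not be known.** With uniform random samples, any certificate that fits the data and predicts a sufficiently fine precision yields a correct abstraction. Its Lyapunov functions, gains and topology may all be wrong. The cost is a polylogarithmic factor in each budget (Theorem 6.3 and Corollary 6.4).

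The closest works are [1] and its successor [2], which gives deterministic guarantees for unknown topologies. Complete abstraction pairs for monotone systems appear in [6], and [5] surveys the field. The results of [1, 2, 6] are sufficient conditions on the data. Moreover, [1, 2] verify a certificate using known Lipschitz constants, whereas we assume that one exists, so the two sets of hypotheses are not comparable.

Several tools are borrowed. Our local models are set-membership interpolants [9]. Lower bounds from hidden Lipschitz bumps are classical [7, 8]. Our deterministic design is in the spirit of constructions for Danzer's problem [10], and one volume estimate uses Stein's averaging argument [11]. Section 6 uses standard $\varepsilon$-net and expansion arguments [12, 13] and, as in [14], covers pairs of candidate neighbour sets.

## 2. Interconnected Discrete-Time Control Systems

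### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{vol}$ for Lebesgue measure. Vector inequalities are componentwise. A norm is *absolute* if it depends only on the absolute values of the coordinates; it is then nondecreasing in each of them [17]. We use two facts from convex geometry [15].

- **Brunn–Minkowski.** Nonempty compact convex sets in $\mathbb R^d$ satisfy $\operatorname{vol}(K+K')^{1/d}\ge\operatorname{vol}(K)^{1/d}+\operatorname{vol}(K')^{1/d}$.
- **John.** An origin-symmetric convex body $K$ satisfies $E\subset K\subset\sqrt d\,E$ for some ellipsoid $E$. Hence, in any linear coordinates making $E$ axis-parallel, $K$ contains a centred axis-parallel box of volume at least $d^{-d}\operatorname{vol}K$.

### 2.2. Networks and small-gain certificates

Subsystem $i\in\{1,\dots,M\}$ has state set $X_i=[-\frac14,\frac14]^{n_i}$ and a finite input set $U_i$. Put $n=\sum_i n_i$, $X=\prod_iX_i$ and $U=\prod_iU_i$. Experiments may start anywhere in the larger cube $W=[-\frac12,\frac12]^n$. The network is
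$$\Xi:\quad x_i(k+1)=f_i(x(k),\nu_i(k)),$$
with unknown maps $f_i:W\times U_i\to X_i$.

**Definition 2.1.** A *certificate* $\mathcal G$ assigns to each $i$ an index set $\mathcal N_i\ni i$, a symmetric matrix $P_i$ with smallest eigenvalue $1$, and an absolute norm $\varphi_i$ on $\mathbb R^{\mathcal N_i}$. It must satisfy the small-gain condition
$$\varphi_i(\kappa)<\kappa_i\quad\text{for all }i,\text{ for some }\kappa>0.\tag{2.1}$$
Here and below, $\varphi_i$ reads only the entries in $\mathcal N_i$. Write
$$\|v\|_i=(v^\top P_iv)^{1/2},\qquad |z|_i=\varphi_i\big((\|z_j\|_j)_{j\in\mathcal N_i}\big).$$
The certificate is *valid* for $\Xi$ if, for all $i$, $z,z'\in W$ and $\nu_i\in U_i$,
$$\|f_i(z,\nu_i)-f_i(z',\nu_i)\|_i\le|z-z'|_i .\tag{2.2}$$

The normalization of $P_i$ only rescales the gains. Weighted sums, quadratic means, maxima and their mixtures are all allowed. For weighted maxima, (2.1) is the circularity condition used in [1]. Under a constant input, a network with a valid certificate is a contraction for the norm $\max_i\|x_i\|_i/\kappa_i$.

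Let $d_i=\sum_{j\in\mathcal N_i}n_j$, so that $|\cdot|_i$ is a norm on $\mathbb R^{d_i}$, and let $d\ge\max_id_i$. Let $\alpha=\alpha(\mathcal G)$ be the minimum of $1$ and the values of all $\varphi_i$ at coordinate unit vectors. Then
$$|z|_i\ge\alpha\|z_j\|_j\ge\alpha\|z_j\|,\qquad j\in\mathcal N_i.\tag{2.3}$$
A vector $s$ is *fine* for $\mathcal G$ if $\max_is_i\le\alpha/16$.

### 2.3. Symbolic abstractions and data

**Definition 2.2.** A *symbolic abstraction* consists of a finite nonempty set $\hat X$ and maps $\hat f:\hat X\times U\to\hat X$ and $H:\hat X\to\mathbb R^n$. It has *precision* $\varepsilon\in\mathbb R^M$ for $\Xi$ if some relation $\mathscr R\subset X\times\hat X$ relates every state of either system to a state of the other, and $(x,\hat x)\in\mathscr R$ implies
$$\|x_i-H_i(\hat x)\|\le\varepsilon_i\ \text{ for all }i,\qquad (f(x,\nu),\hat f(\hat x,\nu))\in\mathscr R\ \text{ for all }\nu\in U.$$

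As in [1, 2], both systems receive the same input. A scalar precision stands for a constant vector.

A *sample* of subsystem $i$ is a point $z\in W$ together with $f_i(z,\nu_i)$ for all $\nu_i\in U_i$. A *learner* takes finitely many samples, possibly adaptively and at random, and returns an abstraction. Its computation is unrestricted.

## 3. Extended Gains

Suppose a network is in state $x$ and its model is in state $y$. A sample at $z$ bounds the distance between their successors by $|x-z|_i+|z-y|_i$. The useful samples are therefore those lying nearly between $x$ and $y$. For $e\in\mathbb R^{d_i}$, define the *lens*
$$\mathcal L_i(e,t)=\{z\in\mathbb R^{d_i}:|z|_i+|e-z|_i\le t\}.$$
It is compact, convex and symmetric about $e/2$. It contains $0$ if $t\ge|e|_i$ and is empty otherwise. The triangle inequality gives
$$\mathcal L_i(e,t)+\mathcal L_i(e',t')\subset\mathcal L_i(e+e',t+t').\tag{3.1}$$
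Fix a unit eigenvector $u_j$ of $P_j$ for the eigenvalue $1$.

**Lemma 3.1.** There is an absolute norm $\Psi_i$ on $\mathbb R^{\mathcal N_i}\times\mathbb R$ such that, for $\rho\ge0$,
$$\Psi_i\big((\|e_j\|_j)_j,\rho\big)\le t\iff t\ge|e|_i\ \text{ and }\ \operatorname{vol}\mathcal L_i(e,t)\ge\rho^{d_i}.\tag{3.2}$$
In particular, $\Psi_i(r,0)=\varphi_i(r)$.

*Proof.* Let $\psi(e,\rho)$ be the least $t\ge|e|_i$ with $\operatorname{vol}\mathcal L_i(e,t)\ge|\rho|^{d_i}$. It exists because the volume is nondecreasing, right-continuous and unbounded in $t$. The function $\psi$ is absolutely homogeneous and vanishes only at the origin. It is subadditive by (3.1) and Brunn–Minkowski.

A $P_j$-orthogonal map of block $j$ preserves both $|\cdot|_i$ and volume. Thus $\psi$ depends on $e$ only through the numbers $\|e_j\|_j$. Set $\Psi_i(r,\rho)=\psi((r_ju_j)_j,\rho)$. ∎

We call $\Psi_i$ the *extended gain*. The sampling resolution $\rho$ enters it like one more neighbour.

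**Lemma 3.2.** For every vector $\rho>0$, the equations
$$s_i=\Psi_i(s,\rho_i),\qquad i=1,\dots,M,$$
have a unique solution $s(\rho)$. It is positive, satisfies $\varphi_i(s)\le s_i$, and obeys $s(c\rho)=cs(\rho)$ for $c>0$. If $\Psi_i(t,\rho_i)\le t_i$ for all $i$, then $s(\rho)\le t$.

*Proof.* We have $|\Psi_i(r,\rho_i)-\Psi_i(r',\rho_i)|\le\varphi_i(r-r')$. By (2.1), the right-hand sides define a contraction for the norm $\max_i|r_i|/\kappa_i$. Its iterates from a vector $t$ as in the statement decrease to the fixed point. The other claims hold because $\Psi_i$ is an absolute norm. ∎

For positive real budgets $Q=(Q_i)$, put $s^Q=s\big((Q_i^{-1/d_i})_i\big)$.

## 4. Data-Driven Compositional Construction

Let $\mathcal Z_i\subset W$ be the sampled points of subsystem $i$. A certificate *fits* the data if, for all $i$, $y\in W$ and $\nu_i$, some $g_i(y,\nu_i)\in X_i$ satisfies
$$\|g_i(y,\nu_i)-f_i(z,\nu_i)\|_i\le|y-z|_i\qquad\text{for all }z\in\mathcal Z_i.\tag{4.1}$$
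We choose $g_i$ to depend only on the blocks of $y$ in $\mathcal N_i$. Necessarily $g_i=f_i$ on $\mathcal Z_i$, and every valid certificate fits.

Given a fitting certificate and $\kappa$ as in (2.1), let $\sigma_i=(\kappa_i-\varphi_i(\kappa))/2$. Choose a finite set $\hat X_i\subset X_i$ and a quantizer $\mathcal P_i:X_i\to\hat X_i$ with $\|\mathcal P_i(w)-w\|_i\le\sigma_i$. Define
$$\hat X=\prod_i\hat X_i,\qquad \hat f_i(\hat x,\nu_i)=\mathcal P_i(g_i(\hat x,\nu_i)),\qquad H(\hat x)=\hat x.\tag{4.2}$$
Scaling $\kappa$ down refines the state grid and requires no further samples.

The next lemma provides points that meet all relevant lenses.

**Lemma 4.1.** Suppose $s=s(\rho)$ is fine. There is a set of at most $(2d^{7/2}/\rho_i)^{d_i}$ points of $[-\frac12,\frac12]^{d_i}$ that meets $x+\mathcal L_i(e,s_i)$ whenever $x\in[-\frac14,\frac14]^{d_i}$ and $\|e_j\|_j\le s_j$ for all $j\in\mathcal N_i$.

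*Proof.* Write $D=d_i$. Use the inner product defined by $\bigoplus_jP_j$, and fix orthonormal coordinates for it.

Write $e=(e^1+e^2)/2$, where $e^1_j$ has the direction of $e_j$ and $\|e_j^1\|_j=s_j$. Then $\|e_j^2\|_j\le s_j$, so $0\in\mathcal L_i(e^2,s_i)$. By (3.1),
$$\mathcal L_i(e,s_i)\supset\tfrac12\mathcal L_i(e^1,s_i).$$
All sets on the right are congruent and have volume at least $(\rho_i/2)^D$. By John's theorem, each contains a congruent copy of one rectangular box $B$ with $\operatorname{vol}B\ge(\rho_i/2D)^D$. Let $l_1\ge\dots\ge l_D$ be its side lengths.

Put $c=D^{-3/2}$. For each ordering $j_1,\dots,j_D$ of the coordinates, form the lattice in which coordinate $j_k$ is a multiple of $cl_k$. We claim that every copy of $B$ meets one of these lattices.

Let $v_1,\dots,v_D$ be the unit edge directions of the copy. Successively choose a nonzero $w_k\in\operatorname{span}(v_1,\dots,v_k)$ vanishing in coordinates $j_1,\dots,j_{k-1}$. Let $j_k$ be a coordinate of largest absolute value, and scale that coordinate to $1$. Starting from the centre of the box, add in turn $\theta_kw_k$, with $|\theta_k|\le cl_k/2$, to make coordinate $j_k$ a multiple of $cl_k$. Later steps preserve earlier coordinates. Only steps $k\ge m$ move the point along $v_m$, and together they move it by at most $D\sqrt D\,cl_m/2=l_m/2$. This proves the claim.

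By (2.3), every block of a point in any of these lenses has norm at most $1/16$. Hence only lattice points in the original cube $[-\frac38,\frac38]^D$ are needed. A lattice cell has diameter $c\operatorname{diam}B\le1/8$, so the cells of these points lie in a cube of unit volume. Each lattice thus contributes at most $1/(c^D\operatorname{vol}B)\le(2D^{5/2}/\rho_i)^D$ points, and there are $D!\le D^D$ lattices. ∎

**Theorem 4.2.** Let $\mathcal G$ be known and valid, and let $s=s(\rho)$ be fine. Then at most $(2d^{7/2}/\rho_i)^{d_i}$ predetermined samples of each subsystem $i$ yield an abstraction (4.2) with precision $\frac32s$. In particular, if $2d^{7/2}s^Q$ is fine, budgets $Q$ suffice for precision $3d^{7/2}s^Q$.

*Proof.* Sample the points of Lemma 4.1, with all other coordinates zero. Scale $\kappa$ so that $\kappa\le s/2$, and set
$$\mathcal V(x,\hat x)=\max_i\frac{\|x_i-\hat x_i\|_i^2}{(s_i+\kappa_i)^2},\qquad r=\max\{1,\mathcal V(x,\hat x)^{1/2}\}.$$
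Write $\hat x-x=e+e'$ with $\|e_j\|_j\le s_j$ and $\|e'_j\|_j\le(r-1)s_j+r\kappa_j$. For each $i$, Lemma 4.1 gives a sample $z$ with $|z-x|_i+|x+e-z|_i\le s_i$. By (2.2) and (4.1),
$$\begin{aligned}\|f_i(x,\nu_i)-\hat f_i(\hat x,\nu_i)\|_i&\le|x-z|_i+|z-\hat x|_i+\sigma_i\\&\le s_i+(r-1)\varphi_i(s)+r\varphi_i(\kappa)+\sigma_i\\&\le r(s_i+\kappa_i-\sigma_i).\end{aligned}$$
Therefore $\mathcal V(f(x,\nu),\hat f(\hat x,\nu))\le\mu\max\{\mathcal V(x,\hat x),1\}$ for some $\mu<1$. So $\mathcal V$ is an alternating bisimulation function in the sense of [1], and $\mathscr R=\{\mathcal V\le1\}$ satisfies Definition 2.2. For the last claim, take $\rho_i=2d^{7/2}Q_i^{-1/d_i}$. ∎

## 5. Matching Lower Bounds

We turn subgradients of the extended gains into networks that are hard to distinguish.

Fix $\rho>0$ with $s=s(\rho)\le1/8$. Let $(A_i,m_i)$ be any subgradient of $\Psi_i$ at $(s,\rho_i)$. Since $\Psi_i$ is a norm,
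$$\Psi_i(r,\varrho)\ge\sum_{j\in\mathcal N_i}A_{ij}r_j+m_i\varrho\quad\text{for all }(r,\varrho),\tag{5.1}$$
with equality at $(s,\rho_i)$. Reversing the sign of one argument at that point shows that $A_{ij},m_i\ge0$.

Put $h_i=m_i\rho_i$, and $A_{ij}=0$ for $j\notin\mathcal N_i$. Then $s=As+h$. Also $A\kappa<\kappa$ by (5.1), so $(I-A)^{-1}=\sum_kA^k\ge0$.

**Lemma 5.1.** There are finite input sets and a finite family of networks, all with valid certificate $\mathcal G$, with the following property. Every deterministic learner determines an involution $\Xi\mapsto\bar\Xi$ of the family and sees the same data on $\Xi$ and $\bar\Xi$. If it takes $N_i$ samples of subsystem $i$ there, any abstraction with precision $\varepsilon$ for both networks satisfies
$$2\varepsilon\ge(I-A)^{-1}\xi,\qquad \xi_i=h_i\big(1-2(16\rho_i)^{d_i}N_i\big).\tag{5.2}$$

*Proof.* **Small supports.** Define
$$\ell_i(z)=\sum_jA_{ij}u_j^\top z_j,\qquad K_i=\{z\in\mathbb R^{d_i}:|z|_i-\ell_i(z)<h_i\}.$$
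By (5.1), $|\ell_i(z)|\le|z|_i$. We claim that
$$\operatorname{vol}K_i\le(4\rho_i)^{d_i}.\tag{5.3}$$
If $h_i=0$, then $K_i$ is empty. Otherwise, (3.2) and (5.1) show that every nonempty lens satisfies
$$t\ge\ell_i(e)+m_i\operatorname{vol}\mathcal L_i(e,t)^{1/d_i}.$$
Since $K_i\cap(e-K_i)\subset\mathcal L_i(e,\ell_i(e)+2h_i)$, this intersection has volume at most $(2\rho_i)^{d_i}$. For every bounded convex $K\subset K_i$,
$$(\operatorname{vol}K)^2=\int_{2K}\operatorname{vol}\big(K\cap(e-K)\big)\,de\le(4\rho_i)^{d_i}\operatorname{vol}K.$$
This proves (5.3). Being open, convex and of finite volume, $K_i$ is bounded.

**The family.** Take a uniform grid $G$ in $[-\frac18,\frac18)$, and call the points of $G^{d_i}$ *addresses*. By (5.3), we can make $G$ so fine that every translate of $K_i$ contains at most a fraction $2(16\rho_i)^{d_i}$ of them.

Let $U_i=G^{d_i}\times\{0,1\}$. A network $\Xi^\omega$ is specified by one bit $\omega_{i,a}$ for each subsystem $i$ and address $a$. With $a_i$ denoting block $i$ of $a$, and $z$ restricted to $\mathcal N_i$, put
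$$f_i^\omega(z,(a,\iota))=a_i+u_i\operatorname{sat}(F),\qquad F=\begin{cases}\max\{\ell_i(z-a)-h_i,\,-|z-a|_i\},&\iota=\omega_{i,a},\\ \ell_i(z-a)-h_i,&\iota\ne\omega_{i,a}.\end{cases}$$
Here $\operatorname{sat}$ truncates to $[-\frac18,\frac18]$. These maps take values in $X_i$ and satisfy (2.2).

The two formulas for $F$ differ only when $a\in z+K_i$. Call $(i,a)$ *revealed* if this holds for some sample $z$ of subsystem $i$. Obtain $\bar\omega$ by flipping all unrevealed bits. By induction over the samples, the learner makes the same queries and receives the same answers on $\omega$ and $\bar\omega$. Hence this operation is an involution.

**Separated equilibria.** Fix $x^*\in G^n$. Give subsystem $i$ the constant input $(a,\omega_{i,a})$, where $a$ is the restriction of $x^*$ to $\mathcal N_i$. Then $x^*$ is the equilibrium of $\Xi^\omega$. Let $\chi_i=h_i$ if $(i,a)$ is unrevealed, and $\chi_i=0$ otherwise.

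In $\Xi^{\bar\omega}$ we have $F\le\ell_i(z-a)-\chi_i$. Its trajectory from $x^*$ has the form $x_i^*-\eta_i(k)u_i$, where
$$\eta(0)=0,\qquad\eta(k+1)\ge\operatorname{sat}(A\eta(k)+\chi).$$
The sums $\sum_{j<k}A^j\chi$ lie between $0$ and $s\le1/8$. Induction therefore gives $\eta(k)\ge\sum_{j<k}A^j\chi$. The two equilibria are thus separated, subsystem by subsystem, by at least $(I-A)^{-1}\chi$.

Suppose one abstraction has precision $\varepsilon$ for both networks. Any abstract trajectory under this input is then followed within $\varepsilon$ by a trajectory of each network. These converge to the two equilibria, so $2\varepsilon\ge(I-A)^{-1}\chi$. Averaging over $x^*\in G^n$ gives (5.2). ∎

If a learner's sample limits make (5.2) impossible, it cannot succeed on both $\Xi$ and $\bar\Xi$. It then succeeds on at most half of the family. By averaging over the random seed, a randomized learner with the same limits succeeds with probability at most $1/2$ on some member.

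**Theorem 5.2.** Suppose $s^Q\le8$, and let $\varepsilon_j<s_j^Q/256$ for some $j$. There are finite input sets for which every learner taking at most $Q_i$ samples of each subsystem $i$ attains precision $\varepsilon$ with probability at most $1/2$ on some network with valid certificate $\mathcal G$.

*Proof.* Take $\rho_i=Q_i^{-1/d_i}/64$, so that $s=s^Q/64\le1/8$. Then $\xi\ge h/2$, and (5.2) would give $2\varepsilon\ge s/2=s^Q/128$. ∎

We now let the learner choose the budgets as well. Let $N^*(\varepsilon)$ be the least total number of samples with which, for every choice of finite input sets, some learner knowing $\mathcal G$ attains precision $\varepsilon$ with probability greater than $1/2$ on every network for which $\mathcal G$ is valid. Consider the convex program
$$\Lambda(\varepsilon)=\min_{t,\ \rho>0}\Big\{\sum_i\rho_i^{-d_i}\ :\ \Psi_i(t,\rho_i)\le t_i\le\varepsilon\ \text{ for all }i\Big\}.\tag{5.4}$$

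**Theorem 5.3.** For every certificate and every $0<\varepsilon\le\alpha/40$,
$$320^{-d}\Lambda(\varepsilon)\le N^*(\varepsilon)\le(4d^{7/2})^d\Lambda(\varepsilon).$$

*Proof.* The program is strictly feasible: take a small multiple of $\kappa$ for $t$, and then a small $\rho$. Its feasible sublevel sets are compact, so the minimum is attained. Scaling $(t,\rho)$ gives $\Lambda(\varepsilon/c)\le c^d\Lambda(\varepsilon)$ for $c\ge1$.

For the upper bound, take an optimizer for $\varepsilon/2$. Lemma 3.2 gives $s(\rho)\le\varepsilon/2$, and Theorem 4.2 applies.

For the lower bound, take an optimizer $(t,\rho)$ for $5\varepsilon$. The Kuhn–Tucker theorem for strictly feasible convex programs [16, §28] provides multipliers $\pi,\zeta\ge0$ for the two groups of constraints, and subgradients $(A_i,m_i)$, such that
$$\pi^\top(I-A)=\zeta^\top,\qquad\pi_im_i\rho_i=d_i\rho_i^{-d_i},$$
and complementary slackness holds. Each $\pi_i$ is positive, so $t=s(\rho)\le1/8$. Use these subgradients in Lemma 5.1. Then
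$$S:=\sum_id_i\rho_i^{-d_i}=\pi^\top h=\zeta^\top t=5\varepsilon\sum_i\zeta_i.$$
Suppose that $\sum_iN_i\le320^{-d}\Lambda(\varepsilon)$, which is at most $64^{-d}S$. Multiplying (5.2) by $\zeta^\top$ would give
$$\tfrac25S\ge\pi^\top\xi\ge S-2d\,16^d\sum_iN_i\ge\tfrac12S.$$
This is impossible, which proves the lower bound. ∎

**Remark 5.4.** The hard networks have large input sets, although the learner is not charged for trying all inputs. The upper bound holds for all finite input sets. For one fixed small input set, fewer samples may suffice.

## 6. Data-Driven Guarantee with an Unknown Certificate

The learner now knows neither the $P_i$, the $\varphi_i$ nor the $\mathcal N_i$. It knows only the bound $d$ on the local dimensions. Following the sampling scheme of [1], it draws $Q_i$ independent uniform points of $W$ for subsystem $i$.

A certificate that fits the data may have lenses quite unlike the true ones, so a single intermediate sample is no longer enough. We connect the two states by a path of samples whose steps are measured alternately by the two certificates.

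Fix $\beta\in(0,1)$ and put
$$\bar Q=\max_iQ_i,\quad T=\lceil\log_2(4\bar Q)\rceil,\quad\lambda=54d^2\log_2\frac{4M\bar Q}{\beta},\quad\Theta=4\lambda(128d)^{2d}.$$
Call $\mathcal Z\subset[-\frac12,\frac12]^D$ *$v$-rich* if, for every $q\ge1$, it meets every subset of this cube that has volume greater than $qv$ and is the difference of two unions of at most $q$ half-open parallelepipeds each.

**Lemma 6.1.** With probability at least $1-\beta$, the following holds for all $i$ and all nonempty $J$ with $D=\sum_{j\in J}n_j\le2d$: the projection of $\mathcal Z_i$ onto the blocks in $J$ is $(\lambda/Q_i)$-rich.

*Proof.* We use the $\varepsilon$-net bound [12, Appendix A2]. Suppose a class of sets has at most $\Gamma$ traces on any $2Q$ points, and $pQ\ge2$. Then $Q$ independent samples miss some member of measure greater than $p$ with probability at most $2\Gamma2^{-pQ/2}$. Our classes are semialgebraic families, so its measurability hypothesis holds.

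Let $R=4M\bar Q/\beta$. Half-spaces have at most $(2Q_i+1)^{D+1}$ traces on $2Q_i$ points. For a given $q$, our sets are a fixed Boolean combination of $4Dq$ half-spaces, so $\Gamma\le R^{24d^2q}$. Richness therefore fails for one pair $(i,J)$ with probability at most
$$\sum_{q\ge1}2R^{24d^2q}\,2^{-q\lambda/2}\le4R^{-3d^2}.$$
There are at most $MR^{2d}$ pairs, and $4MR^{2d-3d^2}\le\beta$. ∎

**Lemma 6.2.** Let $\mathcal Z$ be $v$-rich, with $2^T\ge1/v$. Let $K,K'\subset[-\frac1{32},\frac1{32}]^D$ be origin-symmetric convex bodies of volume at least $4v(4D)^D$. Suppose $x,y\in[-\frac14,\frac14]^D$ and $y-x=T(e+e')$, with $\|e\|_\infty\le1/8$.

Then there is a probability distribution on finitely many paths $x=z_0,z_1,\dots,z_{2T}=y$, with interior points in $\mathcal Z$, such that:

- the odd steps lie in $e+2K$, and their sum has expectation $Te$;
- the even steps lie in $e'+2K'$, and their sum has expectation $Te'$.

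*Proof.* **Rows and columns.** The John ellipsoids of $K$ and $K'$ can be diagonalized simultaneously. In such coordinates, take the boxes
$$B=\prod_l[-b_l,b_l]\subset K,\qquad B'=\prod_l[-b_l',b_l']\subset K'$$
of Section 2.1, and round every $b_l,b_l'$ down to an integer power of two. Let
$$\Pi=\prod_l[0,\max\{b_l,b_l'\})\subset K+K'.$$
Tile $\Pi$ by translates of $\prod_l[0,b_l)$, called *rows*, and also by translates of $\prod_l[0,b_l')$, called *columns*. Each tile has volume greater than $4v$, so there are fewer than $2^{T-2}$ of each kind. Rows and columns subdivide disjoint sets of coordinates. The row and column of a uniform point of $\Pi$ are therefore independent.

**Expansion.** Suppose $c+\Pi\subset[-\frac12,\frac12]^D$. Define a bipartite graph $G_c$ by joining a row to a column when their intersection meets $\mathcal Z-c$. We claim that a fraction $p>0$ of either side is adjacent to more than a fraction $\min\{2p,\frac12\}$ of the other.

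Suppose not. Remove the neighbouring tiles from the union of the given tiles. The remainder misses $\mathcal Z-c$ and, by independence, has volume at least $\frac p2\operatorname{vol}\Pi$. Each of the two collections has fewer than $2p\operatorname{vol}\Pi/(4v)$ tiles. This contradicts richness.

**One path.** Fix a vertex $\delta$ of the box $B\cap B'$. Starting from $c_0=x$, define $c_\tau$ by adding alternately $e+\delta$ and $e'-\delta$. Then $c_{2T}=y$, and the even-indexed points lie on the segment from $x$ to $y$. Since $\frac14+\frac18+\frac3{32}<\frac12$, all graphs $G_{c_\tau}$ are defined.

Move forward from the row containing $0$ through $G_{c_1},\dots,G_{c_T}$. Move backward from the column containing $0$ through $G_{c_{2T-1}},\dots,G_{c_{T+1}}$. By expansion, both searches reach more than half of the same side, so they meet.

We obtain points $z_\tau=c_\tau+w_\tau$, with $w_0=w_{2T}=0$ and all interior $z_\tau\in\mathcal Z$. The increment $w_\tau-w_{\tau-1}$ lies in $B$ for odd $\tau$ and in $B'$ for even $\tau$. Hence the steps lie in $e+2K$ and $e'+2K'$, as required.

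**Removing the drift.** Let $\bar w$ be the mean of the odd increments $w_\tau-w_{\tau-1}$. The even increments have mean $-\bar w$, so $\bar w\in B\cap B'$. The mean odd step is $e+\delta+\bar w$, and $\delta+\bar w$ lies in the closed orthant of $\delta$.

Varying $\delta$ gives one such vector in every closed orthant. Their convex hull contains $0$, since no linear functional is positive on all of them. Mixing the corresponding paths makes the expected odd sum $Te$. The expected even sum is then $y-x-Te=Te'$. ∎

**Theorem 6.3.** With probability at least $1-\beta$, the following holds simultaneously for every network $\Xi$, every certificate $\mathcal G$ valid for $\Xi$, and every certificate $\mathcal G'$ fitting its data, both with local dimensions at most $d$.

Let $s$ and $s'$ be the vectors $s^{Q/\Theta}$ of $\mathcal G$ and $\mathcal G'$, and suppose that each is fine for its certificate. Then the abstraction (4.2), built from $\mathcal G'$ with $\kappa\le s'/2$, has precision
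$$T\big(s+\tfrac32s'\big).$$

*Proof.* Assume the event of Lemma 6.1, which concerns only the sample locations. Primes refer to $\mathcal G'$. Relate $x$ to $\hat x$ when
$$\hat x-x=T(e+e'),\qquad\|e_j\|_j\le s_j,\qquad\|e'_j\|'_j\le s'_j+\kappa_j\quad\text{for all }j.$$
This relation covers both state sets and has the stated precision. It remains to prove that it is preserved.

Fix $i$ and an input. Work in the $D\le2d$ coordinates belonging to $\mathcal N_i\cup\mathcal N_i'$. Put $t=s_i$ and $t'=s_i'+\varphi_i'(\kappa)$. By Lemma 3.1, $\mathcal L_i(e,t)$ and $\mathcal L'_i(e',t')$ have volume at least $\Theta/Q_i$ in their respective spaces. Define
$$K=\big\{w\in[-\tfrac1{32},\tfrac1{32}]^D:\ |e+4w|_i+|e-4w|_i\le2t\big\},$$
and define $K'$ likewise from $|\cdot|_i'$, $e'$ and $t'$.

The inequality defining $K$ implies $|w|_i\le t/4$. By (2.3), the cube constraint is therefore redundant on the blocks in $\mathcal N_i$. Thus $K$ is the product of $\frac12(\mathcal L_i(e,t)-e/2)$ and a cube of side $1/16$. The same holds for $K'$, since $t'\le\alpha'/8$. Both volumes are at least
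$$16^{-D}\Theta/Q_i\ge4(4D)^D\lambda/Q_i.$$
Lemma 6.2 now gives a random path of samples from $x$ to $\hat x$.

Let $\ell$ be a subgradient of $|\cdot|_i$ at $e$, and put
$$\Delta(w)=|e+w|_i-|e|_i-\ell(w)\ge0.$$
On $4K$ we have $\Delta(w)+\Delta(-w)\le2(t-|e|_i)$. Since $\Delta$ is convex and vanishes at $0$, it is at most $t-|e|_i$ on $2K$. Hence
$$|e+w|_i\le t+\ell(w)\qquad\text{for }w\in2K.$$
Sum this over the odd steps and take expectations. The linear terms cancel, so the expected total $|\cdot|_i$-length of the odd steps is at most $Tt$. In the same way, the expected total $|\cdot|'_i$-length of the even steps is at most $Tt'$.

Assign the value $f_i(z_\tau)$ to $z_\tau$ for $\tau<2T$, and the value $g_i(\hat x)$ to the endpoint. Validity (2.2) bounds the odd increments of these values. The fit (4.1) of $\mathcal G'$ bounds the even increments, because $g_i=f_i$ at samples. Telescoping and averaging gives
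$$g_i(\hat x)-f_i(x)=w+w',\qquad\|w\|_i\le Ts_i,\qquad\|w'\|_i'\le T\big(s_i'+\varphi_i'(\kappa)\big).$$
Quantization adds at most $\sigma_i\le T(\kappa_i-\varphi'_i(\kappa))$ to $\|w'\|_i'$. The successors are therefore related. ∎

This justifies a scenario procedure for a target precision $\varepsilon$. Find any fitting certificate, with local dimensions at most $d$, whose vector $s^{Q/\Theta}$ is fine and at most $\varepsilon/(3T)$. Return its abstraction as in Theorem 6.3.

**Corollary 6.4.** Let $\varepsilon\le\alpha(\mathcal G)/40$. Suppose that, for all finite input sets, a learner knowing $\mathcal G$ can guarantee precision $\varepsilon$ with probability greater than $1/2$ using budgets
$$Q_i^\circ=\frac{Q_i}{\Theta(768T)^{d_i}}.$$
Then the scenario procedure, with budgets $Q$ and no knowledge of $\mathcal G$ beyond $d$, attains precision $\varepsilon$ with probability at least $1-\beta$ on every network for which $\mathcal G$ is valid.

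*Proof.* If $\max_is_i^{Q^\circ}>8$, enlarge the budgets until this maximum equals $8$. Theorem 5.2 then forces $\varepsilon\ge1/32$, a contradiction. So that theorem applies to $Q^\circ$ and gives $s^{Q^\circ}\le256\varepsilon$. By homogeneity,
$$s^{Q/\Theta}=s^{Q^\circ}/(768T)\le\varepsilon/(3T),$$
and this vector is fine. Thus $\mathcal G$ itself is feasible for the procedure. By Theorem 6.3, every feasible choice gives precision at most $5\varepsilon/6$. ∎

**Remark 6.5.** If $n_i=1$, or $\varphi_i$ is a weighted Euclidean norm, fitting reduces to checking (2.2) on pairs of samples. This follows from the McShane or Kirszbraun extension theorem, followed by projection onto $X_i$. The procedure does not verify that a suitable valid certificate exists, and it takes the budgets as given. We make no claim about the computational cost of the search.

## 7. Case Study: Rings and Cascades

All subsystems in this section are scalar, and $\varepsilon\le\alpha/40$. The symbol $\asymp$ hides factors depending only on $d$.

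**Sum gains.** Let $\varphi_i(r)=\sum_jc_{ij}|r_j|$ with $\sum_jc_{ij}<1$, on any topology. The lens $\mathcal L_i(\varepsilon\mathbf 1,\varepsilon)$ contains $[0,\varepsilon]^{d_i}$. Thus $t=\rho=\varepsilon\mathbf 1$ is feasible in (5.4), and
$$\Lambda(\varepsilon)\le\sum_i\varepsilon^{-d_i},$$
however close the row sums are to one. This covers the room temperature network of [1] when its diagonal coefficients are nonnegative. It also covers every nonlinear network with the same componentwise Lipschitz bounds.

**Rings.** Let each of $M\ge d$ subsystems read $d$ consecutive states on a ring. For $0<\gamma\le\frac12$ and $p\in\{1,2,\infty\}$, take
$$\varphi_i(r)=(1-\gamma)d^{-1/p}\|r\|_p.$$
By convexity and rotational symmetry, (5.4) has a constant optimizer. By homogeneity, it has $t=\varepsilon\mathbf 1$. Hence
$$\Lambda(\varepsilon)=M\varepsilon^{-d}/\operatorname{vol}\mathcal L_i(\mathbf 1,1).$$
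Put $\gamma'=\gamma/(1-\gamma)$. The lens has the following shapes.

- For $p=1$, it lies between $[0,1]^d$ and $[-2d,2d]^d$.
- For $p=2$, it is a spheroid with one semi-axis $\frac{\sqrt d}2(1+\gamma')$ and $d-1$ semi-axes $\frac{\sqrt d}2\sqrt{2\gamma'+\gamma'^2}$.
- For $p=\infty$, its points lie in $[-2,2]^d$ and satisfy $\max_jz_j-\min_jz_j\le\gamma'$. It contains every point of $[0,1]^d$ with that property.

Theorem 5.3 gives the following counts. The last column corresponds to the topology in [1].

| Gains | $N^*(\varepsilon)\asymp$ | Case $d=3$ |
|---|---|---|
| Sum | $M\varepsilon^{-d}$ | $M\varepsilon^{-3}$ |
| Quadratic | $M\varepsilon^{-d}\gamma^{-(d-1)/2}$ | $M\varepsilon^{-3}\gamma^{-1}$ |
| Max | $M\varepsilon^{-d}\gamma^{-(d-1)}$ | $M\varepsilon^{-3}\gamma^{-2}$ |

The covering argument gives $M\varepsilon^{-d}\gamma^{-d}$ in all three cases.

**Cascades.** At fixed network precision, the small-gain condition alone does not ensure linear growth in $M$. For $M\ge2$, take $\varphi_1(r)^2=r_1^2/2$ and $\varphi_i(r)^2=(r_{i-1}^2+r_i^2)/2$ for $i\ge2$. Condition (2.1) holds with $\kappa_i=\sqrt i$. The lenses for $i\ge2$ are ellipses, and
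$$\Lambda(\varepsilon)\asymp\min_{0<t_1<\dots<t_M\le\varepsilon}\Big(\frac1{t_1}+\sum_{i\ge2}\frac1{t_i\sqrt{t_i^2-t_{i-1}^2}}\Big)\asymp M^{3/2}\varepsilon^{-2}.$$
For the upper estimate, take $t_i=\varepsilon\sqrt{i/M}$. For the lower estimate, use $t_i\le\varepsilon$ and apply Jensen's inequality to the increments $t_i^2-t_{i-1}^2$, whose sum is at most $\varepsilon^2$. Every learner therefore needs order $M^{3/2}\varepsilon^{-2}$ samples for this class.

## 8. Conclusion

For networks with quadratic small-gain certificates and exact samples, the extended gains determine the optimal precision and the optimal amount of data at fine precision. The remaining factors depend only on the local dimension. A compositional construction with predetermined samples attains these limits, so adaptive or monolithic learners cannot do substantially better in the worst case over finite input sets. Uniform random sampling comes within polylogarithmic factors without knowing the certificate or the topology. The savings concern data rather than the number of abstract states. Noisy samples and fixed small input sets remain to be treated.
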